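# LIMITS OF THE EXTREMAL PRINCIPLE IN PRODUCT SPACES AND OF MULTIPLIER RULES IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Mordukhovich's multiplier rule for generalized order optimality rests on an exact extremal principle in a product $X\times Y$ of Asplund spaces. One set must be partially sequentially normally compact (PSNC) in one factor, and the other must be *strongly* PSNC in the other factor. We determine how far this asymmetric hypothesis can be relaxed. It suffices that the product of two PSNC moduli be less than one. This bound is sharp for every pair of infinite-dimensional Asplund spaces, with any norms, already for graphs of Lipschitzian mappings with compact ranges. For a given convex set, the two compactness properties are exactly dual to each other. If $X$ and $Y$ are also weakly compactly generated, the word "strongly" can be dropped for pairs of convex sets if and only if $X^*$ and $Y^*$ contain no positively equivalent seminormalized weak\* null sequences. In $\ell_p\times\ell_q$ with $1<p,q<\infty$ this means $p\ne q$, and in $c_0\times Y$ it means that $Y$ is reflexive.

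*Keywords:* Variational analysis; Extremal principle; Partial sequential normal compactness; Multiobjective optimization; Asplund spaces; Weak\* basic sequences

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 46B20, 90C29

## 1 Introduction

The exact extremal principle separates two extremal sets by a nonzero limiting normal. In infinite dimensions it needs a compactness assumption; see Borwein and Zhu [3] and Mordukhovich [14, Section 2.2]. In a product space the two sets can share this assumption. Lemma 4.1 of Mordukhovich [13] (also [15, Lemma 5.58]) requires one set to be PSNC in one factor and the other to be strongly PSNC in the other factor. That lemma is the main tool behind the optimality conditions of [13, Section 4].

The two properties, developed in [14, 16], differ greatly in scope. Every Lipschitzian mapping has a graph that is PSNC in the domain variable, whereas the strong property already fails for the identity of an infinite-dimensional space. So it matters whether two PSNC assumptions would suffice. In the square of a Hilbert space they do not, by an elementary linear example that is presumably folklore. However, linear examples need an isomorphic similarity between the factors. In $\ell_p\times\ell_q$ with $p\neq q$, Pitt's theorem suggests that there may be no example at all.

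We show that the answer depends on convexity and on the geometry of the factors. For $X=\ell_p$ and $Y=\ell_q$ with $1<p,q<\infty$ it is as follows.

| First set (PSNC in $X$) | Second set (PSNC in $Y$) | Extremality always implies separation |
|---|---|---|
| graph with exact Lipschitzian bound at most 1 | same type | for no $p,q$ |
| graph of a nonexpansive mapping | same type | iff $p\neq q$ |
| closed convex | closed | iff $p>q$ |
| closed convex | closed convex | iff $p\neq q$ |

The first row is valid for all pairs of infinite-dimensional Asplund spaces. The last two rows come from characterizations valid for all weakly compactly generated (WCG) Asplund spaces.

Normal compactness of convex sets without a product structure was studied by Borwein, Lucet and Mordukhovich [2]. Numerical measures of noncompactness for coderivatives appear in Ioffe [10]. Recent extensions of the extremal principle [4, 5] weaken the notion of extremality and mainly concern approximate separation. The closest result to our classification that we know is the theorem of González and Onieva [9] on sums of closed subspaces and spaces without common quotients. It is the model for our statement on subspaces. Both of our nonlinear constructions use suprema of truncated weak\* null functionals, a device of Borwein and Fabian [1]. We know of no earlier sharpness result for the product principle that covers arbitrary factors, nor of a classification of the factors for convex sets.

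Section 2 introduces the moduli and records the quantitative principle. Section 3 proves its sharpness and treats nonexpansive mappings. Section 4 deals with convex sets. Section 5 draws the consequences for multiobjective optimization.

All spaces are real Banach spaces, and $X,Y$ are Asplund. We give $Z:=X\times Y$ the sum norm, denote its closed unit ball by $\mathbb B$, and write $t_+:=\max\{t,0\}$. A bounded sequence is *seminormalized* if its norms stay away from zero. Reference points of sets are translated to the origin.

## 2 Extremality and Partial Normal Compactness

For a set $\Omega\subset Z$ closed around $0\in\Omega$, the Fréchet normal cone at $z\in\Omega$ is
$$\widehat N(z;\Omega):=\Big\{z^*\ \Big|\ \limsup_{u\to z,\ u\in\Omega}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le0\Big\}.$$
The limiting cone $N(0;\Omega)$ consists of the weak\* limits of sequences $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\to0$ in $\Omega$. Such a sequence is a *null normal sequence* if its weak\* limit is zero. For convex sets both cones are the normal cone of convex analysis.

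**Definition 2.1 (PSNC properties and their modulus).** *Let $R_X(\Omega)$ be the set of $\rho\ge0$ for which $\Omega$ has a null normal sequence $(x_k^*,y_k^*)$ with $\|x_k^*\|=1$ and $\|y_k^*\|\to\rho$. The set $\Omega$ is* PSNC IN $X$ *if $0\notin R_X(\Omega)$, and* STRONGLY PSNC IN $X$ *if $R_X(\Omega)=\emptyset$. Its* MODULUS *is*
$$\kappa_X(\Omega):=\sup\{1/\rho\mid\rho\in R_X(\Omega)\},\qquad \sup\emptyset:=0,\quad 1/0:=\infty .$$
*The corresponding notions in $Y$ are defined symmetrically.*

Weak\* null sequences are bounded, so these are the properties of [13, Definition 3.1]. A finite modulus implies the PSNC property, and a zero modulus is the strong PSNC property. If $X$ or $Y$ is finite-dimensional, the two properties coincide.

**Definition 2.2 (extremal and separated systems).** *A pair $(\Omega_1,\Omega_2)$ of sets that contain $0$ and are closed around it is* EXTREMAL *if there are $a_k\to0$ and a neighborhood $U$ of $0$ with*
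$$(\Omega_1-a_k)\cap\Omega_2\cap U=\emptyset\quad\text{for all }k.$$
*It is* PSNC-EXTREMAL *if, in addition, $\Omega_1$ is PSNC in $X$ and $\Omega_2$ is PSNC in $Y$. It is* SEPARATED *if $N(0;\Omega_1)\cap(-N(0;\Omega_2))\neq\{0\}$.*

We use the approximate extremal principle [14, Theorem 2.20]. For an extremal pair it provides $z_{ik}\to0$ in $\Omega_i$ and $z_{ik}^*\in\widehat N(z_{ik};\Omega_i)$ such that
$$\|z_{1k}^*\|\to1,\qquad\|z_{1k}^*+z_{2k}^*\|\to0.\tag{2.1}$$
We also use that bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.

**Proposition 2.3 (quantitative extremal principle).** *A PSNC-extremal pair is separated if one of the moduli $\kappa_X(\Omega_1)$, $\kappa_Y(\Omega_2)$ vanishes, or if their product is less than one.*

**Proof.** Suppose the pair is not separated, and write $z_{1k}^*=(x_k^*,y_k^*)$ in (2.1). Pass to a subsequence along which $z_{1k}^*$ converges weak\*, $\|x_k^*\|\to a$, and $\|y_k^*\|\to b$. The weak\* limit lies in $N(0;\Omega_1)\cap(-N(0;\Omega_2))$, so both sequences in (2.1) are null normal sequences.

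We have $\max\{a,b\}=1$. The PSNC property of $\Omega_1$ excludes $b=0$, and that of $\Omega_2$ excludes $a=0$. Hence $b/a\in R_X(\Omega_1)$ and $a/b\in R_Y(\Omega_2)$. Both moduli are therefore positive, with product at least one. △

The case of a vanishing modulus is [13, Lemma 4.1], and the argument above is the standard one. The next two sections examine whether anything more is true.

## 3 Extremal Systems of Lipschitzian Graphs

For mappings $F\colon X\to Y$ and $G\colon Y\to X$ vanishing at the origin, put
$$\Omega_F:=\{(x,F(x))\mid x\in X\},\qquad\Omega_G:=\{(G(y),y)\mid y\in Y\}.$$
Let $\operatorname{lip}F(0)$ be the infimum of the Lipschitz constants of $F$ on neighborhoods of $0$.

Our counterexample is built from a curve that keeps changing direction as it approaches the origin. A scalar function detects the whole length of this curve, although its slopes in each fixed direction tend to zero at the origin.

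**Lemma 3.1 (a flat function that detects a curve).** *Let $X$ be infinite-dimensional. There are a $1$-Lipschitz curve $\gamma\colon[0,\infty)\to X$ that is constant on $[1,\infty)$, a Lipschitzian function $\psi\colon X\to[0,\infty)$, and vectors $\alpha_j\to0$ such that $\gamma(0)=0$, $\psi(0)=0$, and:*

**(a)** *For each $K$ there is a seminorm $m_K$ with $|\psi(x)-\psi(x')|\le m_K(x-x')$ for all $x,x'$ near $0$. As $K\to\infty$, we have $m_K(u)\to0$ for each $u\in X$, and $\sup_{\|u\|\le1}m_K(u)\to1$.*

**(b)** *$\psi(\gamma(t)+\alpha_j)>t$ for all $t\in[0,1]$ and all $j$. Consequently $\psi(\gamma(t))\ge t$ on $[0,1]$.*

**Proof.** By the Josefson–Nissenzweig theorem [6, Chapter XII], $X^*$ contains a weak\* null sequence of unit vectors $e_n^*$. Changing signs successively, we may assume $\|e_n^*+e_{n+1}^*\|\ge1$. Then for $s\in[0,1]$,
$$\|(1-s)e_n^*+se_{n+1}^*\|\ge\max\big\{|1-2s|,\ \tfrac12-|1-2s|\big\}\ge\tfrac14 .$$
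Divide the segment $[e_n^*,e_{n+1}^*]$ into $n$ equal parts, list all the division points in order, and normalize them. This gives a weak\* null sequence of unit vectors $x_k^*$ with $\|x_k^*-x_{k+1}^*\|\to0$.

Choose unit vectors $v_k$ with $\langle x_k^*,v_k\rangle\to1$. After deleting finitely many terms, we find $\eta_k\in(0,1/10]$ with $\eta_k\to0$ and
$$\langle x_k^*,v_k\rangle\ge1-\eta_k,\qquad\langle x_k^*,v_{k+1}\rangle\ge1-\eta_k.\tag{3.1}$$
Put $t_1:=1$, $t_2:=1/2$, $t_{k+2}:=\eta_kt_{k+1}$, and $\lambda_k:=(1-9\eta_k)^{-1}\in(1,10]$. Let $\gamma$ start at $0$, have derivative $v_k$ on $(t_{k+1},t_k)$, and be constant on $[1,\infty)$. Define
$$\psi(x):=\sup_k\lambda_k\big(\langle x_k^*,x\rangle-t_{k+2}\big)_+,\qquad\alpha_j:=4t_{j+1}v_j .$$
On the ball $\|x\|\le t_{K+2}$ the terms with $k\le K$ vanish. Hence (a) holds with $m_K(u):=\sup_{k>K}\lambda_k|\langle x_k^*,u\rangle|$.

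To prove (b), first let $t\in[t_{k+1},t_k]$ with $k\le j$. On $(t_{k+2},t)$ the derivative of $\gamma$ takes only the values $v_{k+1}$ and $v_k$. Thus (3.1) gives
$$\langle x_k^*,\gamma(t)\rangle\ge(1-\eta_k)t-2t_{k+2}.$$
Also $\langle x_k^*,\alpha_j\rangle\ge-4t_{k+2}$. Indeed, this number is positive for $k=j$, and $\|\alpha_j\|\le4t_{k+2}$ for $k<j$. Since $t_{k+2}\le\eta_kt$, we obtain
$$\psi(\gamma(t)+\alpha_j)\ge\lambda_k\big((1-\eta_k)t-7t_{k+2}\big)\ge\lambda_k(1-8\eta_k)t>t .$$
For the remaining values $t\in[0,t_{j+1}]$, the $j$th term gives
$$\psi(\gamma(t)+\alpha_j)\ge(-1+3.6-0.1)\,t_{j+1}>t .$$
The last assertion of (b) follows by letting $j\to\infty$. △

**Theorem 3.2 (sharpness in every infinite-dimensional product).** *Let $X$ and $Y$ be infinite-dimensional. There are Lipschitzian mappings $F\colon X\to Y$ and $G\colon Y\to X$, vanishing at $0$ and with ranges in curves of length at most one, such that:*

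**(i)** *$\operatorname{lip}F(0)\le1$, $\operatorname{lip}G(0)\le1$, and $\kappa_X(\Omega_F)=\kappa_Y(\Omega_G)=1$;*

**(ii)** *the pair $(\Omega_F,\Omega_G)$ is PSNC-extremal;*

**(iii)** *$N(0;\Omega_F)\subset\{0\}\times Y^*$ and $N(0;\Omega_G)\subset X^*\times\{0\}$, so the pair is not separated.*

**Proof.** Apply Lemma 3.1 in both spaces and set
$$F:=\gamma_Y\circ\psi_X,\qquad G:=\gamma_X\circ\psi_Y.$$
The Lipschitzian bounds follow from (a).

Fix $K$ and let $(x^*,y^*)\in\widehat N((x,F(x));\Omega_F)$ with $x$ close to $0$. Test the normal on the points $(x+\tau u,F(x+\tau u))$ and let $\tau\downarrow0$. This gives
$$\langle x^*,u\rangle\le\|y^*\|\,m_K(u)\quad\text{for all }u\in X .$$
Taking the supremum over unit vectors $u$ and letting $K\to\infty$ yields $\kappa_X(\Omega_F)\le1$. Next keep $u$ fixed, pass to the limit along a weak\* convergent (hence bounded) sequence of normals, and let $K\to\infty$. This yields the first inclusion in (iii). The set $\Omega_G$ is treated symmetrically.

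For extremality, take the vectors $\alpha_j\in X$ from Lemma 3.1 and put $a_j:=(\alpha_j,0)$. Choose a neighborhood $U$ of $0$ such that $\psi_Y(y)\le1$ and $\psi_X(x+\alpha_j)\le1$ for all $(x,y)\in U$ and all large $j$. Suppose that $(x,y)\in(\Omega_F-a_j)\cap\Omega_G\cap U$ for such a $j$. Put $t:=\psi_Y(y)$ and $\tau:=\psi_X(x+\alpha_j)$. Then $x=\gamma_X(t)$ and $y=\gamma_Y(\tau)$, so (b) gives
$$\tau=\psi_X(\gamma_X(t)+\alpha_j)>t=\psi_Y(\gamma_Y(\tau))\ge\tau .$$
This contradiction proves (ii). Both moduli now equal one by Proposition 2.3. △

Rescaling the norm of $Y$ produces the moduli $c$ and $1/c$ for any $c>0$. So the region of moduli in Proposition 2.3 cannot be enlarged by any pair of finite positive values, in any infinite-dimensional product. In particular, *"strongly" can be removed from* [13, Lemma 4.1] *if and only if one factor is finite-dimensional.*

The Lipschitz constants in Theorem 3.2 approach one only as the neighborhood shrinks. The next result shows that, in general, the mappings cannot be chosen nonexpansive. Its proof compares two measures of noncompactness in $\ell_p$, an idea from metric fixed point theory [7].

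**Theorem 3.3 (nonexpansive graphs).** *Let $1<p,q<\infty$. The following are equivalent:*

**(a)** *every extremal pair $(\Omega_F,\Omega_G)$ with nonexpansive $F\colon\ell_p\to\ell_q$ and $G\colon\ell_q\to\ell_p$ vanishing at $0$ is separated;*

**(b)** $p\ne q$.

**Proof.** For $p=q$, take $F=I$ and $G=I-A$, where $A$ is the diagonal operator with entries $1/k$. The graphs are closed subspaces whose sum is dense and proper. They are therefore extremal and not separated.

Now let $p\ne q$. Take $U$ and $a_k=(\alpha_k,\beta_k)$ from Definition 2.2. Choose $s>0$ such that $(x,y)\in U$ whenever $\|x\|,\|y\|\le s$. The nonexpansive mapping
$$T_k(y):=F(G(y)+\alpha_k)-\beta_k$$
then has no fixed point with $\|y\|\le s$.

*Step 1: approximate fixed points on a sphere.* For $\lambda\in[0,1)$ let $y(\lambda)$ be the fixed point of the contraction $\lambda T_k$. It depends continuously on $\lambda$, and $y(0)=0$. Suppose that $\|y(\lambda)\|<s$ for all $\lambda$. Then $y(\lambda)-T_ky(\lambda)\to0$ as $\lambda\uparrow1$. Since $I-T_k$ is demiclosed in $\ell_q$ [17], a weak sequential limit point of $y(\lambda)$ is a fixed point of norm at most $s$, which is impossible.

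So there is $y_k$ with $\|y_k\|=s$ and $T_ky_k=y_k/\lambda$ for some $\lambda\in(0,1)$. It satisfies
$$\|T_ky_k-y_k\|=\|T_ky_k\|-s\le\|T_k(0)\|\le\|a_k\|.$$
With $x_k:=G(y_k)$, we conclude that $\|F(x_k)-y_k\|\to0$.

*Step 2: strong convergence.* Pass to a subsequence such that $x_k\to x$ and $y_k\to y$ weakly, $\|x_k-x\|\to a$, and $\|y_k-y\|\to b$. In $\ell_p$ one has
$$\lim_k\|x_k-u\|^p=a^p+\|x-u\|^p\quad\text{for all }u,\tag{3.2}$$
and the analogous identity holds in $\ell_q$. Nonexpansiveness gives
$$b^q+\|y-F(x)\|^q\le a^q,\qquad a^p+\|x-G(y)\|^p\le b^p .$$
Hence $a=b$, $y=F(x)$, and $x=G(y)$. Moreover, $\|x_k-x_l\|-\|y_k-y_l\|\to0$ as $k,l\to\infty$. Taking iterated limits with (3.2) gives $2^{1/p}a=2^{1/q}b$. Since $p\neq q$, we get $a=b=0$. Thus $\|y\|=s$, and $\|x\|\le\|y\|\le\|x\|$ shows that $\|x\|=s$.

*Step 3: a common normal.* Let $x^*$ and $y^*$ be the Fréchet derivatives of the norms at $x$ and $y$. For $t\in(0,1)$ we have $\|F(tx)\|\le ts$ and $\|y-F(tx)\|\le(1-t)s$. Strict convexity gives $F(tx)=ty$. Furthermore,
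$$s-\|(1-t)x-h\|\le\langle y^*,F(tx+h)\rangle\le\|tx+h\| .$$
Both bounds equal $ts+\langle x^*,h\rangle+o(\|h\|)$. Hence $\pm(x^*,-y^*)\in\widehat N((tx,ty);\Omega_F)$. The same argument applies to $\Omega_G$. Letting $t\downarrow0$ shows that the pair is separated. △

## 4 Extremal Systems with Convex Sets

For a closed convex set $\Omega\ni0$, put
$$\sigma_\Omega(z^*):=\sup\{\langle z^*,z\rangle\mid z\in\Omega\cap\mathbb B\}.$$
This function is nonnegative, sublinear, and $1$-Lipschitz. It tends to zero along every null normal sequence.

Conversely, let $z_k^*$ be weak\* null with $\sigma_\Omega(z_k^*)\to0$. The Brøndsted–Rockafellar theorem [18], applied to $\Omega\cap\mathbb B$, gives normals at points $z_k\to0$ whose distance from $z_k^*$ tends to zero. Consequently, *$R_X(\Omega)$ is unchanged if null normal sequences are replaced by weak\* null sequences with $\sigma_\Omega(z_k^*)\to0$.*

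We first show that Proposition 2.3 is optimal for each individual convex set.

**Theorem 4.1 (duality between the PSNC properties).** *Let $\Omega_1\ni0$ be closed and convex. For every $\rho\in R_X(\Omega_1)$ there is a closed set $\Omega_2$ such that $(\Omega_1,\Omega_2)$ is extremal, $N(0;\Omega_2)=\{0\}$, and $\kappa_Y(\Omega_2)\le\rho$. Consequently:*

**(i)** *$\Omega_1$ is strongly PSNC in $X$ if and only if every extremal pair $(\Omega_1,\Omega_2)$ with $\Omega_2$ PSNC in $Y$ is separated.*

**(ii)** *$\Omega_1$ is PSNC in $X$ if and only if every extremal pair $(\Omega_1,\Omega_2)$ with $\Omega_2$ strongly PSNC in $Y$ is separated.*

**(iii)** *The infimum of $\kappa_Y(\Omega_2)$ over all unseparated extremal pairs $(\Omega_1,\Omega_2)$ equals $1/\kappa_X(\Omega_1)$.*

**Proof.** Take a null normal sequence $z_k^*=(x_k^*,y_k^*)$ with $\|x_k^*\|=1$ and $\|y_k^*\|\to\rho$. Put $\varepsilon_k:=16^{-k}$ and $\delta_k:=2^{-k}$. Select inductively a subsequence and unit vectors $v_k\in X$ such that
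$$\sigma_{\Omega_1}(z_k^*)\le\varepsilon_k/2,\qquad\langle x_k^*,v_k\rangle\ge1-\delta_k,\qquad|\langle x_i^*,v_k\rangle|\le\delta_k/8\quad\text{for }i>k .$$
Define the Lipschitzian functions
$$P(z):=\sup_k\big(\langle z_k^*,z\rangle-\varepsilon_k\big)_+,\qquad Q(z):=\sup_k\delta_k\big(-\langle z_k^*,z\rangle-\varepsilon_k\big)_+ .$$
Let $g:=Q-P$ and $\Omega_2:=\{z\mid g(z)\le0\}$. This set is closed and contains $0$.

*Extremality.* Put $a_k:=(8\varepsilon_kv_k,0)$, and let $z\in\Omega_1-a_k$ with $\|z\|<1/2$. Then $z+a_k\in\Omega_1\cap\mathbb B$, so
$$\langle z_i^*,z\rangle\le\varepsilon_i/2-8\varepsilon_k\langle x_i^*,v_k\rangle\quad\text{for all }i.$$
The right side is at most $\varepsilon_i$ for $i<k$, at most $-3.5\,\varepsilon_k$ for $i=k$, and at most $\varepsilon_i+\delta_k\varepsilon_k$ for $i>k$. Thus
$$P(z)\le\delta_k\varepsilon_k<2.5\,\delta_k\varepsilon_k\le Q(z),$$
and $z\notin\Omega_2$.

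*Normals to $\Omega_2$.* Fix $K\ge2$, and let $U_K$ be an open ball about $0$ on which the terms of $P$ and $Q$ with $k<K$ vanish. Put $\mu_K(w):=\sup_{k\ge K}|\langle z_k^*,w\rangle|$. For $z,z'\in U_K$ we have
$$|g(z)-g(z')|\le(1+\delta_K)\mu_K(z-z'),\qquad P(z)=\sup_{k\ge K}\big(\langle z_k^*,z\rangle-\varepsilon_k\big).\tag{4.1}$$
The positive part can be omitted here because the terms tend to zero.

Let $z\in U_K$ with $g(z)>0$. Choose $j\ge K$ such that $\langle z_j^*,z\rangle-\varepsilon_j\ge P(z)-\delta_Kg(z)$. If $s\ge0$ and $z':=z+(sv_j,0)\in U_K$, then
$$P(z')\ge P(z)-\delta_Kg(z)+(1-\delta_K)s,\qquad Q(z')\le Q(z)+\delta_Ks .$$
Hence $z'\in\Omega_2$ for $s=(1+\delta_K)g(z)/(1-2\delta_K)$, provided that this point lies in $U_K$.

Now take $\hat z\in\Omega_2\cap U_K$ and $w\in Z$. Apply the last observation and (4.1) to $z=\hat z+\tau w$ with small $\tau>0$. We obtain $u_\tau\in X$, equal to zero if $z\in\Omega_2$ already, such that
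$$\hat z+\tau w+(u_\tau,0)\in\Omega_2,\qquad\|u_\tau\|\le\tau C_K\mu_K(w),\qquad C_K:=\frac{(1+\delta_K)^2}{1-2\delta_K}.$$
Therefore every $(x^*,y^*)\in\widehat N(\hat z;\Omega_2)$ satisfies
$$\langle(x^*,y^*),w\rangle\le C_K\,\mu_K(w)\,\|x^*\|\quad\text{for all }w\in Z.\tag{4.2}$$
As $K\to\infty$, we have $C_K\to1$ and $\mu_K(w)\to0$ for each $w$. So (4.2) gives $N(0;\Omega_2)=\{0\}$. Taking $w\in\{0\}\times Y$ in (4.2) gives
$$\|y^*\|\le C_K\Big(\sup_{k\ge K}\|y_k^*\|\Big)\|x^*\|,$$
whence $\kappa_Y(\Omega_2)\le\rho$.

In (i) and (ii), the "only if" parts are Proposition 2.3. The "if" parts follow from the construction, with any $\rho\in R_X(\Omega_1)$ in (i) and with $\rho=0$ in (ii). In (iii), the construction gives the upper bound and Proposition 2.3 gives the lower bound. △

Theorem 4.1 leaves open the possibility that, in some products, convexity alone upgrades the PSNC property. The following notion detects when this happens.

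**Definition 4.2 (positive domination).** *A* NULL PAIR *consists of seminormalized weak\* null sequences $(x_k^*)\subset X^*$ and $(y_k^*)\subset Y^*$. It is* DOMINATED *if there is $C$ such that*
$$\Big\|\sum_kc_kx_k^*\Big\|\le C\Big\|\sum_kc_ky_k^*\Big\|\quad\text{for all finitely supported }(c_k)\text{ with }c_k\ge0.\tag{4.3}$$
*It is* POSITIVELY EQUIVALENT *if (4.3) also holds with the two sequences interchanged.*

For the rest of this section, $X$ and $Y$ are WCG Asplund spaces. This class includes reflexive spaces and spaces with separable dual.

We need a theorem proved by Johnson and Rosenthal [11] for separable spaces and by Śliwa [19] for WCG spaces; see also [8, Section 2]. It states that *every seminormalized weak\* null sequence in the dual of a WCG space has a weak\* basic subsequence.* Here $(x_k^*)$ is weak\* basic if there are biorthogonal vectors $u_k\in X$ such that
$$S_nx^*:=\sum_{k\le n}\langle x^*,u_k\rangle x_k^*\ \xrightarrow{w^*}\ x^*$$
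for every $x^*$ in the weak\* closed span $W_X$ of the sequence.

This property passes to subsequences. By uniform boundedness, $\|S_nx^*\|\le M\|x^*\|$ on $W_X$ for some $M$. In particular, $|\langle x^*,u_k\rangle|\le M'\|x^*\|$ on $W_X$ for some $M'$. Also, the subspace
$$D_X:=\{x\mid\langle x_k^*,x\rangle=0\text{ for all large }k\}=\operatorname{span}\{u_k\}+\bigcap_k\ker x_k^*$$
is dense in $X$. Indeed, a functional vanishing on it lies in $W_X$ and has zero coefficients. For a weak\* basic sequence $(y_k^*)\subset Y^*$ we write $v_k$, $W_Y$, and $D_Y$ for the corresponding objects.

**Lemma 4.3 (convexity forces domination).** *Let $\Omega\ni0$ be closed, convex, and PSNC in $X$. Let $z_k^*=(x_k^*,y_k^*)$ be weak\* null with $\sigma_\Omega(z_k^*)\to0$ and $\inf_k\|x_k^*\|>0$. Then some subsequence forms a dominated null pair. If $\Omega$ is a subspace, (4.3) can be obtained for coefficients of arbitrary signs.*

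**Proof.** Pass to a subsequence for which $(x_k^*)$ is weak\* basic and $\sum_k\sigma_\Omega(z_k^*)<\infty$. Suppose that (4.3) fails on every tail. Then there are finite combinations
$$w_n^*=\sum_{k\ge n}c_k^nz_k^*,\qquad c_k^n\ge0,$$
whose $X^*$-components have norm one and whose $Y^*$-components have norm less than $1/n$.

The coefficients are bounded by $M'$, so
$$\sigma_\Omega(w_n^*)\le M'\sum_{k\ge n}\sigma_\Omega(z_k^*)\to0.$$
The $X^*$-components are bounded and eventually vanish at each point of $D_X$, so they are weak\* null. Thus $0\in R_X(\Omega)$, a contradiction.

Hence (4.3) holds on some tail. Applied to single terms, it shows that $(y_k^*)$ is seminormalized there. For a subspace, $\sigma_\Omega$ is even, and the same argument allows arbitrary signs. △

**Theorem 4.4 (classification of products for convex sets).** *Let $X$ and $Y$ be WCG Asplund spaces.*

**(i)** *Every PSNC-extremal pair with $\Omega_1$ closed and convex is separated if and only if there is no dominated null pair. This holds exactly when every closed convex set that is PSNC in $X$ is strongly PSNC in $X$.*

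**(ii)** *Every PSNC-extremal pair of closed convex sets is separated if and only if there is no positively equivalent null pair.*

**(iii)** *Every PSNC-extremal pair of closed subspaces is separated if and only if $X$ and $Y$ have no isomorphic infinite-dimensional quotients.*

*When (i) or (ii) fails, $\Omega_1$ in the counterexample can be taken to be a closed convex cone.*

**Proof.** (i) By Theorem 4.1(i), the separation statement is equivalent to the statement that PSNC implies strong PSNC for closed convex sets. If such a set is PSNC but not strongly PSNC, Lemma 4.3 gives a dominated null pair.

Conversely, take a dominated null pair and pass to a subsequence along which both sequences are weak\* basic. Put $z_k^*:=(x_k^*,y_k^*)$ and
$$\Theta:=\{z\mid\langle z_k^*,z\rangle\le0\text{ for all }k\}.$$
Every normal to $\Theta$ lies in its polar $\Theta^\circ$, which is the weak\* closed convex cone generated by the $z_k^*$. If $(x^*,y^*)\in\Theta^\circ$, then $x^*\in W_X$, $y^*\in W_Y$, and $\langle x^*,u_k\rangle=\langle y^*,v_k\rangle\ge0$ for all $k$. Indeed, these conditions define a weak\* closed convex cone containing the generators. By (4.3),
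$$\|x^*\|\le\liminf_n\|S_nx^*\|\le C\sup_n\|S_ny^*\|\le CM\|y^*\|.\tag{4.4}$$
So $\Theta$ is PSNC in $X$. It is not strongly PSNC in $X$, because $z_k^*\in N(0;\Theta)$.

(ii) Suppose a convex PSNC-extremal pair is not separated. The proof of Proposition 2.3 gives a null pair $z_k^*=(x_k^*,y_k^*)$ with $\sigma_{\Omega_1}(z_k^*)\to0$. By (2.1), also $\sigma_{\Omega_2}(-z_k^*)\to0$. Apply Lemma 4.3 to $\Omega_1$, and then to $\Omega_2$ with the factors interchanged. The resulting subsequence is positively equivalent.

Conversely, take a positively equivalent null pair, which we may assume weak\* basic. Define $\Theta$ as above, put $\varepsilon_k:=1/(k\|u_k\|)$, and let
$$\Omega_2:=\{z\mid\langle z_k^*,z\rangle\ge-\varepsilon_k\text{ for all }k\}.$$
Since $\Omega_2-\Theta\subset\Omega_2$, all normals to $\Omega_2$ lie in $-\Theta^\circ$. Estimate (4.4) now holds in both directions, so both sets are PSNC in both factors.

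For $a_k:=(2\varepsilon_ku_k,0)\to0$, we have $\langle z_k^*,z\rangle\le-2\varepsilon_k$ on $\Theta-a_k$. Hence $(\Theta,\Omega_2)$ is extremal. Finally, $\Omega_2$ absorbs every vector of the dense subspace $D_X\times D_Y$. Thus $N(0;\Omega_2)=\{0\}$, and the pair is not separated.

(iii) For an unseparated PSNC-extremal pair of subspaces, the argument in (ii) gives weak\* basic sequences that satisfy (4.3) in both directions for all real coefficients. The dual of $X/\bigcap_k\ker x_k^*$ is $W_X$. So the norm of $\sum_{k\le n}b_ku_k$ in this quotient is within a factor $M$ of
$$\sup\Big\{\sum_{k\le n}b_kc_k\ \Big|\ \Big\|\sum_{k\le n}c_kx_k^*\Big\|\le1\Big\}.$$
The same holds in $Y/\bigcap_k\ker y_k^*$. Hence $u_k\mapsto v_k$ extends to an isomorphism of these infinite-dimensional quotients.

Conversely, let $Q_1\colon X\to H$ and $Q_2\colon Y\to H$ be bounded linear surjections onto an infinite-dimensional Banach space. Since $H$ is WCG, its dual contains a normalized weak\* basic sequence $(h_k^*)$, with biorthogonal vectors $h_k$. Replacing $H$ by $H/\bigcap_k\ker h_k^*$, we may assume that the $h_k$ span a dense subspace. The operator
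$$Ah:=\sum_k2^{-k-1}\|h_k\|^{-1}\langle h_k^*,h\rangle h_k$$
is compact, has dense range, and satisfies $\|A\|\le1/2$. Put
$$\Omega_1:=\{(x,y)\mid Q_1x=Q_2y\},\qquad\Omega_2:=\{(x,y)\mid Q_1x=(I+A)Q_2y\}.$$
Their annihilators consist of the functionals $(Q_1^*h^*,-Q_2^*h^*)$ and $(Q_1^*h^*,-Q_2^*(I+A)^*h^*)$, respectively. In each case the two components have comparable norms, which gives the PSNC properties. The annihilators meet only at zero, since $A^*$ is injective.

The surjection $(x,y)\mapsto Q_1x-Q_2y$ maps $\Omega_1+\Omega_2$ into $A(H)\ne H$. Choose $a\notin\Omega_1+\Omega_2$. The shifts $a_k:=a/k$ show that the pair is extremal. △

**Corollary 4.5 (classical spaces).** *Let $X$ and $Y$ be WCG Asplund spaces.*

**(a)** *For $X=\ell_p$ and $Y=\ell_q$ with $1<p,q<\infty$, the separation statement in Theorem 4.4(i) holds if and only if $p>q$. The one in (ii) holds if and only if $p\ne q$.*

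**(b)** *If both spaces are nonreflexive, the statement in (ii) fails.*

**(c)** *For $X=c_0$, each of the statements in (i) and (ii) holds if and only if $Y$ is reflexive.*

**(d)** *For $X=c_0$ and $Y$ the James space $J$, the statement in (iii) holds although the one in (ii) fails.*

**Proof.** (a) Let $p',q'$ be the conjugate exponents. By the gliding hump argument, every null pair has a subsequence whose two sequences are equivalent to the unit bases of $\ell_{p'}$ and $\ell_{q'}$. For these bases, (4.3) holds exactly when $p'\ge q'$, that is, when $p\le q$.

(b) If every weak\* null sequence in $X^*$ were weakly null, the dual ball would be weakly sequentially compact, and $X$ would be reflexive. So there are a weak\* null sequence $(x_k^*)$ and $x^{**}\in X^{**}$ with $\langle x^{**},x_k^*\rangle\ge1$ for all $k$. For $c_k\ge0$, the norm $\|\sum c_kx_k^*\|$ is then comparable to $\sum c_k$. The same construction in $Y^*$ gives a positively equivalent null pair.

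(c) Let $Y$ be reflexive and take a null pair. Along a subsequence, $(x_k^*)$ is equivalent to the unit basis of $\ell_1$. The corresponding subsequence of $(y_k^*)$ is weakly null, so it has convex combinations of arbitrarily small norm. Hence (4.3) fails. The converse follows from (b).

(d) A common infinite-dimensional quotient would embed an infinite-dimensional subspace of $\ell_1$, and hence $\ell_1$ itself, into $J^*$. This contradicts the separability of $J^{**}$. Now apply (b). △

Two questions remain open here. We do not know whether the conditions in Theorem 4.4(ii) and (iii) coincide for reflexive spaces. Nor do we know whether the WCG assumption can be removed. The subsequence selection on which Śliwa's theorem rests fails in general Banach spaces [12].

## 5 Consequences for Generalized Order Optimality

Let $E$ be an Asplund space, let $\Omega\subset E$ be closed, and let $f\colon E\to Z=X\times Y$ be continuous. Let $\Theta\subset Z$ be a closed ordering set containing $0$. Following [13, Definition 2.1], a point $\bar e\in\Omega$ is *locally $(f,\Theta)$-optimal* if there are $z_k\to0$ and a neighborhood $U$ of $\bar e$ such that
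$$f(e)-f(\bar e)\notin\Theta-z_k\quad\text{for all }e\in\Omega\cap U\text{ and all }k .$$
Put $\Xi:=\{(e,f(e))\mid e\in\Omega\}$. The multiplier rule of [13, Theorem 4.2] asserts the existence of $z^*$ with
$$0\ne z^*\in N(0;\Theta),\qquad(0,-z^*)\in N\big((\bar e,f(\bar e));\Xi\big).\tag{5.1}$$

That theorem assigns the compactness requirement on the whole outcome space either to $\Theta$ or to $\Xi$. We now divide it between them. Call a problem *admissible* if $\Xi\subset(E\times X)\times Y$ is PSNC in $Y$ at $(\bar e,f(\bar e))$. Call $\Theta$ *regular* if (5.1) holds at every local optimal solution of every admissible problem with ordering set $\Theta$.

**Theorem 5.1 (sharp multiplier rule with divided compactness).**

**(i)** *If $\Theta$ is strongly PSNC in $X$, it is regular. For convex $\Theta$ the converse holds.*

**(ii)** *Every closed $\Theta$ that is PSNC in $X$ is regular if and only if $X$ or $Y$ is finite-dimensional.*

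**(iii)** *Suppose $X$ and $Y$ are WCG. Every closed convex cone $\Theta$ that is PSNC in $X$ is regular if and only if there is no dominated null pair. For $\ell_p\times\ell_q$ with $1<p,q<\infty$, this means $p>q$.*

**Proof.** At a local optimal solution, the sets $E\times(\Theta+f(\bar e))$ and $\Xi$ form an extremal pair at $(\bar e,f(\bar e))$, with shifts $(0,z_k)$. If $\Theta$ is strongly PSNC in $X$, the first set is strongly PSNC in $E\times X$. Proposition 2.3, applied in $(E\times X)\times Y$, then gives (5.1). This proves the first assertion of (i). It also proves the "if" parts of (ii) and (iii), where the PSNC and strong PSNC properties coincide by Section 2 and Theorem 4.4(i), respectively.

For the converses, let $(\Theta,\Omega)$ be an unseparated extremal pair in $Z$ with $\Omega$ closed and PSNC in $Y$. Take $E=Z$, let $f$ be the identity, and put $\bar e=0$. Extremality says precisely that $\bar e$ is locally $(f,\Theta)$-optimal on $\Omega$.

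The Fréchet normals to $\Xi$ at $(z,z)$ are the pairs $(e^*,z^*)$ with $e^*+z^*\in\widehat N(z;\Omega)$. Hence $\Xi$ inherits the PSNC property in $Y$ from $\Omega$, and the problem is admissible. A multiplier in (5.1) would satisfy $-z^*\in N(0;\Omega)$ and would therefore separate the pair. So $\Theta$ is not regular. Theorems 4.1, 3.2, and 4.4(i) supply the required pairs for (i), (ii), and (iii), respectively. △
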